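# The oracle complexity of safeguarded minimization over sparse symmetric sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safeguarded method of Mousavi, Kimiaei, Babaie-Kafaki and Kungurtsev certifies $\epsilon$-stationarity over the $s$-sparse points of a permutation-symmetric convex set in $\mathbb R^n$ with $O(\epsilon^{-2})$ oracle calls. Under the same hypotheses, and for every fixed $s\ge2$, we obtain the same certificate with
$$O\bigl(\min\{\epsilon^{-2},\,(n^\theta+\log\epsilon^{-1})\,\epsilon^{-\theta}\}\bigr)$$
calls, where $\theta=2(s-1)/(s+1)<2$. The logarithm disappears if the goal is an approximately basic feasible point in the initial level set. For $s\ge9$ and $n\ge2s$, we prove a matching lower bound for all deterministic algorithms. The complexity of that task is therefore $\Theta(\min\{\epsilon^{-2},(n/\epsilon)^\theta\})$, jointly in $n$ and $\epsilon$.

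**Keywords:** Sparse optimization; oracle complexity; basic feasibility; projected gradient; lower bounds.

## 1 Introduction

Our subject is the problem
$$\min_{x\in\Omega}f(x),\qquad \Omega:=C\cap C_s,\qquad C_s:=\{x\in\mathbb R^n:\|x\|_0\le s\},\tag{CCOP}$$
with $2\le s<n$. The set $C$ is closed, convex and permutation-invariant, and $f$ is a smooth, possibly nonconvex function with gradient $g$. We ask how many evaluations are needed to reach approximate stationarity.

**Related work.** Optimality conditions and projections for (CCOP) were developed in [2, 3]. Limit points of projected-gradient methods on nonconvex sets are studied in [4, 5]. Mousavi et al. [1] protect quasi-Newton penalty-decomposition trials by a projected-gradient reference step. Their method returns a witness of norm at most $\epsilon$ after $O(\epsilon^{-2})$ calls [1, Corollary 4.8].

Without constraints, the exponent $2$ is optimal in high dimension [6], and even in moderate fixed dimension [10, 11]. On the cube $[0,1]^d$ it can be lowered [7, 8, 9]. The cut-and-flow method of Bubeck and Mikulincer [8] has exponent $2(d-1)/(d+1)$. Ou, Paudice and Wang [10] removed its logarithmic factor and proved that this exponent is optimal for deterministic algorithms when $d\ge4$. These are the closest results we know, and they concern a single convex domain.

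**Obstacle and construction.** The set $\Omega$ consists of $\binom ns$ convex slices, so treating them separately costs a factor of order $n^s$. Moreover, a reference step can leave a slice even from a local minimizer, and so escape a trap built there. We first search a grid of $(s-1)$-sparse vectors. After this search and a short descent, every change of support multiplies a bounded potential by a fixed factor. Only logarithmically many slices then need to be examined.

**Contributions.** Put
$$\theta:=\frac{2(s-1)}{s+1},\qquad W(n,\epsilon):=\min\{\epsilon^{-2},(n/\epsilon)^\theta\}.$$
Theorem 4.3 reaches the stopping test of [1] with $O(W+\epsilon^{-\theta}\log\epsilon^{-1})$ calls, without knowledge of the problem constants. It also gives an $\epsilon$-basic feasible point with $O(W)$ calls when suitable constants are known. Theorem 5.1 proves that $\Omega(W)$ calls are necessary for $s\ge9$ and $n\ge2s$. In this range, $\epsilon^{-2}$ is the optimal order exactly when $n\gtrsim\epsilon^{-2/(s-1)}$.

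Several ingredients have earlier sources. Algorithm 1 adapts [8, 10] to convex sets accessed by projection. Searching a separator first is classical in discrete local search [12], and the use of low-congestion routes for lower bounds appears in [13]. The nested platforms and hidden valley of Lemma 5.3 are a deterministic version of the construction of Zhou, Liu and Suzuki [11]. Extending a path after each block of queries is used in [10]. What is new here is the control of support changes, the routing of a valley through different supports, and the resulting sharp dependence on $n$.

Sections 2–4 give the preliminaries, the method and its analysis. Section 5 proves the lower bound.

## 2 Preliminaries and stationarity

### 2.1 Notation and assumptions

For $|\mathcal L|=s$, let $S_{\mathcal L}$ be the subspace of vectors supported in $\mathcal L$, and call $D_{\mathcal L}:=C\cap S_{\mathcal L}$ a *slice*. Let $\mu(x)$ be the $s$th largest of the numbers $|x_i|$.

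**Definition 2.1 (Approximate basic feasibility).** A point $x\in\Omega$ is *$\epsilon$-BF* if $g(x)^T(v-x)\ge-\epsilon\|v-x\|$ for every slice containing $x$ and every $v$ in that slice.

**Assumption 2.2.** The gradient $g$ is Lipschitz on bounded balls, $w^0\in\Omega$, and $\mathcal K:=\{w\in\Omega:f(w)\le f(w^0)\}$ is compact.

These are the hypotheses of [1] on the problem data. An *oracle call* is an exact evaluation of $f$, of $g$, or of a projection onto a slice. As in [1], a projection onto $\Omega$ is computed from at most $s+1$ slice projections [3].

### 2.2 The reference certificate

Fix $\overline\alpha,\sigma>0$ and $\beta\in(0,1)$. At $w\in\mathcal K$, the reference procedure of [1] tries $\alpha=\overline\alpha,\beta\overline\alpha,\dots$ until
$$p\in P_\Omega(w-\alpha g(w))\quad\text{satisfies}\quad f(p)\le f(w)-\sigma\|p-w\|^2.$$
Its witness is $E:=(w-p)/\alpha+g(p)-g(w)$.

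**Proposition 2.3 ([1, Lemma 4.3 and Proposition 4.4]).** *The procedure ends with $\alpha\ge\underline\alpha:=\beta\min\{\overline\alpha,(L+2\sigma)^{-1}\}$, where $L$ is a Lipschitz constant of $g$ on a ball independent of $w\in\mathcal K$. The point $p$ lies in $\mathcal K$, is $\|E\|$-BF, and satisfies $p\in P_\Omega(p-\alpha g(p)+\alpha E)$. Under the joint regularity condition of [1], which holds if $C$ is polyhedral or $0\in\operatorname{int}C$, also $E\in g(p)+N_C(p)+N_{C_s}(p)$, with limiting normal cones.*

A *safeguarded iteration* computes this reference and stops if $\|E\|\le\epsilon$. Otherwise it moves to a feasible point of value at most $f(p)$. That point may be $p$ itself, or an accepted quasi-Newton trial of uniformly bounded cost.

### 2.3 Probes

For $\Lambda>0$ and a nonempty closed set $D$, select $T_D(x)\in P_D(x-g(x)/\Lambda)$. The point $x$ need not be feasible.

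**Lemma 2.4 (Probe inequality).** *Let $y\in D$, and let $g$ be $\Lambda$-Lipschitz on a convex set containing $x$, $y$ and $T_D(x)$. Then*
$$f(z)\le f(y)+\Lambda\|y-x\|^2\qquad\text{for all }z\in[y,T_D(x)].\tag{1}$$
*If $D$ is convex and $x\in D$, then $f(T_D(x))\le f(x)-\frac\Lambda2\|T_D(x)-x\|^2$.*

*Proof.* The model $m(z)=f(x)+g(x)^T(z-x)+\frac\Lambda2\|z-x\|^2$ satisfies $f(z)\le m(z)\le f(z)+\Lambda\|z-x\|^2$. It is convex and is minimized over $D$ at $T_D(x)$. Hence $m\le m(y)$ on the segment, which gives (1). The second claim follows from the strong convexity of $m$ on $D$. ∎

Call a pair $r,\Lambda\ge1$ *valid* if:

- $\mathcal K\subset(-r,r)^n$ and $\Lambda\ge1/\underline\alpha$;
- $g$ is $\Lambda$-Lipschitz on a convex set containing $C_s\cap[-r,r]^n$ and its images under $T_\Omega$ and all $T_{D_{\mathcal L}}$.

For fixed $r$, these images are bounded uniformly in $\Lambda\ge1$. Thus a valid pair of powers of two exists under Assumption 2.2.

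## 3 Safeguarded search

### 3.1 Trapping on one slice

**Algorithm 1.** The inputs are $r,\Lambda$, a tolerance $\tau\le r$, a slice $D=D_{\mathcal L}$, and $w\in D\cap\mathcal K$. Start with the cube $Q=[-r,r]^s$ in $S_{\mathcal L}$. Repeat the following steps, where $\rho$ is the side of $Q$.

- **S1.** If $\sqrt s\rho\le\tau$, return $w$. Otherwise put $k=\max\{1,\lfloor(\rho/\tau)^{2/(s+1)}\rfloor\}$ and $\delta=\sqrt s\rho/(2k)$.
- **S2.** Divide each of the $s$ axis-parallel bisecting sections of $Q$ into $k^{s-1}$ congruent cubes, and compute $T_D$ at their centers. Replace $w$ by a point of least value among $w$ and those images that lie in $Q$.
- **S3.** Repeat $\lceil2\delta^2/\tau^2\rceil$ times: compute $p=T_D(w)$; return $w$ if $\|p-w\|\le\tau$, or $p\notin Q$, or $f(p)>f(w)$; otherwise set $w=p$.
- **S4.** Replace $Q$ by one of its $2^s$ half-size subcubes that contains $w$.

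### 3.2 The complete method

**Algorithm 2.** Start at $w=w^0$. Run through the pairs $(r,\Lambda)\in\{1,2,4,\dots\}^2$ in order of increasing maximum. For each pair, put
$$\tau=\frac{\epsilon}{2\Lambda},\qquad \kappa=\frac{(r/\tau)^{2/(s+1)}}{(2n)^{\theta/2}},\qquad k=\max\{1,\lfloor\kappa\rfloor\},\qquad\delta=\frac{\sqrt s\,r}{k},$$
and perform the following *phase*. Stop as soon as a safeguarded iteration stops.

- **S1.** Let $\mathcal N$ be the set of $(s-1)$-sparse vectors with entries in $(r/k)\{1-k,\dots,k-1\}$. Replace $w$ by a point of least value in $\{w\}\cup T_\Omega(\mathcal N)$.
- **S2.** Perform $\lceil2\Lambda\delta^2/(\sigma\tau^2)\rceil$ safeguarded iterations.
- **S3.** Repeat $\lceil2\ln k/\ln(1+\sigma/\Lambda)\rceil$ times: update $w$ by Algorithm 1, on a slice containing $w$ and with tolerance $\tau'=\tau/\max\{1,\overline\alpha\Lambda\}$; then perform one safeguarded iteration.

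The current point stays in $\mathcal K$ and its value never increases, even when the pair is not valid. If quasi-Newton trials are used, their model center and multiplier are reset after each search, as in the recovery step of [1].

## 4 Complexity analysis

**Lemma 4.1 (Cost and accuracy of a trap).** *Algorithm 1 uses $O_s((r/\tau)^\theta)$ calls. If the pair is valid, its output satisfies $\|T_D(w)-w\|\le\tau$.*

*Proof.* A round with $\rho\ge\tau$ uses at most $s(\rho/\tau)^\theta$ probes and $2s(\rho/\tau)^\theta+1$ descent steps. These costs sum geometrically. The rounds with $\rho<\tau$ cost $O_s(1)$ in total.

For a valid pair, we prove the invariant
$$f(y)>f(w)\qquad\text{for all }y\in D\cap\partial Q.\tag{2}$$
It holds initially because such $y$ lie outside $\mathcal K$. Under (2), a segment in $D$ that starts in $Q$, and on which $f\le f(w)$, cannot leave $Q$. By (1) with $x=y=w$, this applies to $[w,T_D(w)]$. Hence the last two exits in S3 never occur, and a return in S1 has $\|T_D(w)-w\|\le\operatorname{diam}Q\le\tau$.

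Let $w'$ be the point selected in S2, and let $y\in D$ lie on a bisecting section. Some center $x$ is within $\delta$ of $y$. If $f(y)+\Lambda\delta^2<f(w')$, then (1) gives $f<f(w')$ on $[y,T_D(x)]$. Thus $T_D(x)\in Q$, contrary to the choice of $w'$. Therefore $f(y)\ge f(w')-\Lambda\delta^2$.

If S3 does not return, it decreases $f$ by more than $\Lambda\delta^2$, by Lemma 2.4. So (2) holds for the next cube. ∎

The next lemma controls the changes of support.

**Lemma 4.2 (A valid phase stops).** *A phase with a valid pair stops with $\|E\|\le\epsilon$. If it completes S2, every point of $\mathcal K$ with value at most the current one has exactly $s$ nonzero entries.*

*Proof.* Let $f_1$ be the current value after S1, and put
$$\Phi(y):=f_1-\Lambda\delta^2-f(y).$$
Given $y\in\mathcal K$, keep its $s-1$ largest entries in magnitude and round them toward zero. This gives $x\in\mathcal N$ with $\|y-x\|^2\le\mu(y)^2+\delta^2$. By (1) with $D=\Omega$,
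$$\Phi(y)\le\Lambda\mu(y)^2<\Lambda r^2\qquad(y\in\mathcal K).\tag{3}$$

Every reference satisfies $\|E\|\le(1/\alpha+\Lambda)\|p-w\|\le2\Lambda\|p-w\|$. An iteration that does not stop therefore has $\|p-w\|>\tau$ and decreases $f$ by more than $\sigma\tau^2$. After S2,
$$\Phi(w)\ge\Lambda\delta^2\ge\Lambda r^2/k^2.$$
Together with (3), this proves the second assertion.

Consider a safeguarded iteration in S3, at a point $w$ with support $\mathcal L$, and put $D=D_{\mathcal L}$. If $p\in S_{\mathcal L}$, then $p=P_D(w-\alpha g(w))$. For convex $D$, the ratio $\|P_D(w-\alpha g(w))-w\|/\alpha$ is nonincreasing in $\alpha$ [14, Lemma 2.2]. Since $1/\Lambda\le\alpha\le\overline\alpha$, Lemma 4.1 gives $\|p-w\|\le\overline\alpha\Lambda\tau'\le\tau$, and the iteration stops.

If $p\notin S_{\mathcal L}$, then $p$ vanishes at some index of $\mathcal L$, so $\|p-w\|\ge\mu(w)$. By (3), the decrease is at least $\sigma\mu(w)^2\ge(\sigma/\Lambda)\Phi(w)$. Thus every round of S3 that does not stop multiplies $\Phi$ by at least $1+\sigma/\Lambda$. Completing the phase would give $\Phi\ge\Lambda r^2$, contrary to (3). ∎

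**Theorem 4.3 (Improved oracle bound).** *Let Assumption 2.2 hold, let $0<\epsilon\le1/2$, and let $(r_*,\Lambda_*)$ be a valid pair of powers of two.*

1. *Algorithm 2 returns a reference point with $\|E\|\le\epsilon$, and hence with all the properties in Proposition 2.3, after*
$$O\bigl(\min\{\epsilon^{-2},\,(n^\theta+\log\epsilon^{-1})\,\epsilon^{-\theta}\}\bigr)$$
*oracle calls. It does not need to know the valid pair.*
2. *If the pair is known, an $\epsilon$-BF point in $\mathcal K$ can be found with $O(W(n,\epsilon))$ calls.*

*The constants depend only on $s,r_*,\Lambda_*,\overline\alpha,\beta,\sigma$ and the bound on the cost of a trial.*

*Proof.* By Lemma 4.2, only phases with $r,\Lambda\le\max\{r_*,\Lambda_*\}$ are run. Each safeguarded iteration costs $O(1)$, because its stepsize is at least $1/\Lambda_*$.

In a given phase put $W_0=(2nr/\tau)^\theta$. Then
$$W_0=(2n\kappa)^{s-1}=(r/\tau)^2/\kappa^2,\qquad|\mathcal N|\le\bigl(1+2n(k-1)\bigr)^{s-1}.$$
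If $\kappa<1$, then $\mathcal N=\{0\}$, S2 costs $O((r/\tau)^2)$, and $(r/\tau)^2<W_0$. If $\kappa\ge1$, then $\kappa/2\le k\le\kappa$, so S1 and S2 cost $O(W_0)$, and $W_0\le(r/\tau)^2$. In both cases these steps cost $O(W(n,\epsilon))$. By Lemma 4.1, S3 costs $O(\epsilon^{-\theta}\log\epsilon^{-1})$, which is also $O(\epsilon^{-2})$. This proves part 1.

For part 2, run only the valid phase. If it stops in S2, apply Proposition 2.3. Otherwise interrupt it after the first trap and return $p=T_D(w)$. By Lemmas 2.4 and 4.2, $p$ lies in $\mathcal K$ and has $s$ nonzero entries, so $D$ is the only slice containing it. The projection inequality $(g(w)+\Lambda(p-w))^T(v-p)\ge0$ for $v\in D$ gives
$$g(p)^T(v-p)\ge-2\Lambda\tau\|v-p\|=-\epsilon\|v-p\|.\qquad∎$$

In particular, suppose that $g$ is $1$-Lipschitz on $\mathbb R^n$ and $\mathcal K\subset[-1,1]^n$. With $\overline\alpha=1$, $\beta=\sigma=1/2$ and no trials, the pair $(2,4)$ is valid, and all constants depend only on $s$.

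## 5 A matching lower bound

A *query* now returns $(f(x),g(x))$ at an arbitrary point of $\mathbb R^n$, feasible or not. All other computation is free.

**Theorem 5.1 (Optimality in $n$ and $\epsilon$).** *Fix $s\ge9$. There are $c_s,\epsilon_s>0$ with the following property. Let $n\ge2s$, $0<\epsilon<\epsilon_s$ and $C=[0,1]^n$. There is $w^0\in\Omega$ such that every deterministic algorithm using at most $c_sW(n,\epsilon)$ queries fails, for some $f$ with $1$-Lipschitz gradient, to return an $\epsilon$-BF point of value at most $f(w^0)$.*

The hard function has a valley that descends along a curve $\Gamma$, and acceptable outputs occur only at its end. An adversary builds $\Gamma$ in stages. In each stage it displays many possible continuations, delays the algorithm on their common initial part, and then chooses a continuation that no query has touched.

We work on $[0,R]^n$ with $R$ large, and rescale at the end. Auxiliary symbols are local to this section, and implied constants depend only on $s$. Put
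$$d=s-1,\qquad m=\min\{\lfloor n/(2s)\rfloor,\lfloor R^{2/d}\rfloor\},\qquad \delta=c_0(mR)^{\theta/2},$$
$$H=\delta^2,\qquad \ell=\min\{R/10,\delta^{5/4}\},$$
where $c_0=c_0(s)>0$ is small. Since $\theta/2=d/(d+2)\ge4/5$,
$$c_0R^{4/5}\le\delta\le c_0R,\qquad m\le R^{1/4},\qquad \ell\asymp R,\qquad\ell\ge400s\delta.\tag{4}$$
The construction uses only the first $2sm$ coordinates. They are divided into blocks $x_{[1]},\dots,x_{[s]}$, each with $m$ coordinates of each of two colors.

### 5.1 Routes through different supports

For each block and color, fix $N$ *sites*. These are vectors $re_j$, with $j$ of that color and $R/2\le r\le3R/4$, at mutual distance at least $100\delta$. We take $N$ to be a power of two with $N\asymp mR/\delta$. Then
$$N^d\asymp H,\qquad N\lesssim R^{1/4},\qquad N^{d-1}\gtrsim R^{7/5}.$$
Choose an integer $k$ and a power of two $M\le N$ with $10sR\le MN^{k-1}<20sR$. The preceding bounds give $2\le k\le s-2$. Partition the block-1 sites of each color into *groups* of size $M$.

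A *sleeve* of direction $i$ is a set
$$\{x:\|x_{[l]}-b_l\|\le30\delta\text{ for all }l\ne i\},$$
whose centers $b_l$ are sites. Each point lies in at most $s$ sleeves. Two sleeves meet only if their centers agree in every block that both constrain, so each sleeve meets $O(N)$ others.

A *root* $a=(a_1,\dots,a_s)$ consists of sites of one color. The *route* from $a$ to a root $a'$ of the other color has $s$ *legs*. Leg $i$ moves block $i$ along $[a_i,0]\cup[0,a_i']$, and its passage through zero is a *crossing*. The route is feasible and has length $O(R)$. Leg $i$ lies in the sleeve of direction $i$ with centers
$$(a'_1,\dots,a'_{i-1},a_{i+1},\dots,a_s).\tag{5}$$
The sleeves of legs $k+1,\dots,s$ form the *connector* of the route.

Each stage begins in a state $(a,A)$, where $A$ is a group of the color opposite to $a$. A *random successor* $(a',A')$ has $a'_1$ uniform in $A$, while $a'_2,\dots,a'_s$ and $A'$ are uniform, all independently.

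In stage $\nu$, let $\mathcal B_\nu$ be the set of sleeves that contain an earlier query, meet an earlier comb, or meet a connector of a stage before $\nu-1$. For $i\le k$, call a prefix $(a'_1,\dots,a'_{i-1})$ of a successor *admissible* if the first $i$ sleeves that it determines are outside $\mathcal B_\nu$. The *comb* of the stage consists of the sleeves (5) of all admissible prefixes. It has $O(MN^{k-2})=O(R/N)$ sleeves.

**Lemma 5.2 (Choice of routes).** *Suppose there are at most $c_1H/R$ stages, each with at most $R$ queries, where $c_1=c_1(s)$ is small. Successors can be chosen at the ends of the stages so that every comb is nonempty, route $\nu$ uses no sleeve of $\mathcal B_\nu$, and its connector contains no query of stage $\nu$.*

*Proof.* Each stage adds $O(R)$ sleeves to $\mathcal B_\nu$, so $|\mathcal B_\nu|\le N^d/16$ throughout. We maintain the invariant that the route to a random successor uses a sleeve of $\mathcal B_\nu$ with probability at most $1/4$. This holds initially and implies that the comb is nonempty.

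A given sleeve of direction greater than $k$ is used with probability at most $1/(MN^{k-1})$. Hence the connector contains a query of the current stage with probability at most $1/10$.

The set $\mathcal B_{\nu+1}$ does not depend on the successor. Draw a random successor and then a random successor of it. Each sleeve of the second route has $d$ independent uniform centers, because $a'_1$ is not among them. That route therefore uses a sleeve of $\mathcal B_{\nu+1}$ with probability at most $1/16$. By Markov's inequality, the first successor violates the next invariant with probability at most $1/4$.

The three failure probabilities have sum less than one. ∎

We record which of the comb and connector sleeves can meet. Within a stage, (5) shows that two of them meet only if they are consecutive on a route. For different stages, the definition of $\mathcal B_\nu$ leaves only a connector and the sleeves of the following stage. The colors of blocks $1$ and $s$ show that the only such intersection is between the last sleeve of the connector and the next first sleeve.

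### 5.2 The objective

Fix a stage and write $a_l=r_le_{j_l}$. Let $j'_l$ be the nonzero coordinate of $a'_l$. Put
$$t=r_1-50\delta-x_{j_1},\qquad Y=\operatorname{span}\{e_{j_2},\dots,e_{j_s}\},$$
and let $y$ collect all coordinates of $x-a$ other than $j_1$. The route starts at $t=-50\delta$ and initially follows $y=0$. The *entrance zone* is the part of the first sleeve with $-\delta\le t\le2\ell+10\delta$.

The *flat* of the route consists of the nonnegative vectors whose block $l$ is a multiple of $e_{j_l}$ or of $e_{j'_l}$, for every $l$. The linear map $(\Pi x)_l=x_{j'_l}-x_{j_l}$ identifies the flat with $\mathbb R^s$.

**The curve.** We obtain $\Gamma$ from the concatenated routes by three changes.

1. Every corner where the moving block changes is rounded by a fixed smooth convex arc, scaled by $\delta$. The arc has curvature at most $1/(6\delta)$ and lies within $10\delta$ of the corner. Crossings are not rounded.
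2. In an entrance zone, $\Gamma$ is a smooth graph $y=\gamma(t)\in Y$ with $\|\gamma\|\le2\delta$. Here $\gamma=0$ for $t\le\ell$, and $\gamma=v$ for $t\ge2\ell$, where $\|v\|\le\delta$. The adversary chooses $\gamma$ in Section 5.3.
3. The rest of the route is translated by $\Pi v$ in the coordinates of the flat. This translation is smoothly reduced to zero while $x_{j'_s}$ runs from $R/8$ to $R/4$.

The *tube* consists of the points within $2\delta$ of $\Gamma$. We define a position $\xi$ and a squared distance $q$ on the tube and the entrance zones.

In an entrance zone, put $\xi=\xi_0+t$ and $q=\|y-\gamma(t)\|^2$. Elsewhere, away from crossings, $q$ is the squared distance to $\Gamma$ and $\xi$ is the arclength parameter of the nearest point. Additive constants, including $\xi_0$, make $\xi$ continuous and zero at the start of $\Gamma$. We extend $\xi$ affinely over the two end caps of the tube. For small $c_1$ we have $\xi\le H$.

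Near a crossing $x^0$ of leg $i$, write $(\alpha,\beta)=(x_{j_i},x_{j'_i})$. The squared distance to $\Gamma$ includes the squared distance from $(\alpha,\beta)$ to the two nonnegative half-axes. Replace that term by a majorant that is homogeneous of degree two, smooth off the origin, and equal to it where $|\beta|\le\alpha/2$ or $|\alpha|\le\beta/2$. An angular blend with $\alpha^2+\beta^2$ has these properties. Put
$$\xi=\xi(x^0)+\omega(\alpha)\beta-\omega(\beta)\alpha,$$
where $\omega=1$ below $2\delta$ and $\omega=0$ above $4\delta$. In the tube, these definitions agree with the previous ones once $\max\{\alpha,\beta\}\ge4\delta$. Here and below, cutoffs are rescalings of fixed smooth monotone profiles.

**The background.** We use four further functions:

- a radial cutoff $\psi$, equal to $1$ for norm at most $20\delta$ and to $0$ for norm at least $21\delta$;
- a cutoff $\zeta_i$, equal to $1$ for $x_{j_i}\le r_i-\delta$ and to $0$ for $x_{j_i}\ge r_i$;
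- a cutoff $\chi$, equal to $0$ for $t\le R/4$ and to $1$ for $t\ge R/3$;
- a truncation $\kappa$, equal to the identity on $[-30s\delta,3sR]$, with range in $[-31s\delta,4sR]$, $0\le\kappa'\le1$ and $\kappa''=O(1/\delta)$.

Let $K_0$ be the cone $\{\|(x_{[l]}-a_l)_{l\ge2}\|\le t\}$. For $1\le i\le k$, set
$$B_i=\sum_{(b_1,\dots,b_{i-1})\text{ admissible}}\ \prod_{l<i}\psi(x_{[l]}-b_l)\prod_{l>i}\psi(x_{[l]}-a_l),$$
$$J_1=B_1\Bigl(1-\frac{\operatorname{dist}(x,K_0)^2}{H}\Bigr)_+^2,\qquad J_i=B_i\,\zeta_i\,\bigl(1-\psi(x_{[i]}-a_i)\bigr)\quad(i\ge2).$$
The summands of $B_i$ have disjoint supports. Only consecutive $J_i$ overlap, and $J_{i-1}\le\psi(x_{[i]}-a_i)$. Hence $I:=\sum_iJ_i$ takes values in $[0,1]$.

Define the floors by
$$\varphi_i^0=\sum_lr_l-50\delta-\sum_{l\ge i}x_{j_l}+\sum_{j\notin\{j_1,\dots,j_s\}}x_j,$$
$$\varphi_1=(1-\chi)t+\chi\,\kappa(\varphi_1^0),\qquad\varphi_i=\kappa(\varphi_i^0)\quad(i\ge2).$$
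The truncation is inactive at feasible points where $J_i>0$. With $\Delta=H+\xi_0-5$, the stage contributes
$$\sum_{i=1}^kJ_i(\varphi_i-\Delta)\tag{6}$$
to the *background* $U$. This term is supported in the comb and does not depend on the successor. Section 5.3 subtracts further nonnegative terms from $U$ inside the entrance zones.

**The valley.** Let $\Psi(h,q)=(h-q)_+^2/h$. On the tube and the entrance zones put
$$h=U+H+\xi,\qquad F=U-\Psi(h,q),$$
and put $F=U$ elsewhere. We verify below that $h\ge1$. Since $h\le2\delta^2$, the *valley* $\{q<h\}$ stays away from the boundary of the tube. With $u=\min\{q/h,1\}$,
$$F=U-(1-u)^2h,\qquad\nabla F=u^2\nabla U-(1-u^2)\nabla\xi+2(1-u)\nabla q.\tag{7}$$

In an entrance zone, before the further subtractions,
$$h=2t+5+(1-I)(\Delta-t).\tag{8}$$
In the tube from the end of that zone to the end of leg $k+1$,
$$I=\psi(x_{[k+1]}-a_{k+1}),\qquad h=\xi-\xi_0+5+\sum_iJ_i\varphi_i+(1-I)\Delta\ \ge\ \ell+(1-I)\frac H2.\tag{9}$$
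Indeed, the tube stays within $13\delta$ of the route, whose prefixes are admissible. Along leg $i$, for $2\le i\le k$, the two weights are $J_{i-1}=\psi(x_{[i]}-a_i)$ and $J_i=1-J_{i-1}$. In the remaining parts of the tube outside entrance zones, $U=0$ and $h\ge H/2$.

### 5.3 The adversary

The adversary answers with the function built so far, omitting $\Psi(h,q)$ along the part of $\Gamma$ that is not yet fixed. Each later term is continuously differentiable and has constant sign. If it vanishes at a query, so does its gradient, and the answer remains correct.

**Lemma 5.3 (Delay in a cylinder).** *Let $\lambda\ge\lambda_0$, where $\lambda_0$ is a large constant, and put $\rho=\lambda^{4/5}$. In an entrance zone, let*
$$Z=\{t_0\le t\le t_0+\lambda,\ \|y-z\|\le5\rho\},\qquad z\in Y,$$
*and assume that:*

- *$Z$ contains no earlier query, and $h=2(t-t_*)+5$ on $Z$ for some $t_*\in[t_0-\lambda,t_0]$;*
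- *$\gamma$ is fixed up to $t_0$ and equals $z$ just before $t_0$;*
- *over $[t_0,t_0+\lambda]$, the valley lies in $Z$ whenever $\|\gamma-z\|\le2\rho$.*

*Then the adversary can answer $Q(\lambda)$ queries, where $\lambda\lesssim Q(\lambda)\le\lambda$, while lowering $U$ only in $Z$. Afterwards, for at least three quarters of the vectors $v$ in the $\rho$-ball of $Y$, it can complete $\gamma$ within $2\rho$ of $z$, with $\gamma=z+v$ near $t_0+\lambda$, without changing any answer.*

*Proof.* On $Z$ we have $h\le5\lambda$, so valley points satisfy $\|y-\gamma(t)\|\le\sqrt{5\lambda}$. A *move* of $\gamma$ will mean a smooth interpolation along a segment during a time interval of length $\rho$.

For $\lambda<\lambda_0^{6/5}$, take $Q(\lambda)=1$. If the query has $t\le t_0+\lambda/2$, fix $\gamma=z$ up to $t_0+2\lambda/3$, answer, and move afterwards. Every $v$ is then possible. Otherwise answer first, and move during $[t_0+\rho,t_0+2\rho]$. This excludes a fraction at most $(\sqrt{5\lambda}/\rho)^d\le1/4$ of the vectors $v$.

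For larger $\lambda$ we use induction, with
$$\lambda'=\lambda^{5/6},\qquad\rho'=(\lambda')^{4/5}=\lambda^{2/3},\qquad b=\Bigl\lfloor\frac{\lambda-\rho}{\lambda'+3\rho}\Bigr\rfloor,\qquad t_i=t_0+\rho+(i-1)(\lambda'+3\rho).$$
There are $b$ rounds, with centers $z_i\in Y$ satisfying $\|z_i-z\|\le\rho$. Start with $z_1=z$, and keep $\gamma=z$ up to $t_1$.

In round $i$, let
$$Z_i=\{t_i\le t\le t_i+\lambda',\ \|y-z_i\|\le5\rho'\}.$$
The *chamber* $K_i$ is the convex hull of $Z_i$ and the apex $(t_i-5\rho',z_i)$. Subtract from $U$ the term
$$\Psi\bigl(\Delta_i,\operatorname{dist}(x,K_i)^2\bigr),\qquad\Delta_i=2(t_i-5\rho'-t_*)\in(0,4\lambda].\tag{10}$$
It is supported where $t_i-\rho<t<t_i+\lambda'+\rho$ and $\|y-z_i\|<6\rho'$.

On $K_i$ we now have $h=2(t-t_i+5\rho')+5$. If $\|\gamma-z_i\|\le2\rho'$, points of $Z\setminus Z_i$ over $[t_i,t_i+\lambda']$ have $q\ge9(\rho')^2>5\lambda$. The induction hypothesis therefore applies to $Z_i$, and we use it to answer $Q(\lambda')$ queries.

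Next choose an exit vector $v_i$ uniformly in the $\rho'$-ball of $Y$. Independently choose $z_{i+1}-z$ uniformly in the $\rho$-ball. On the next three intervals of length $\rho$, let $\gamma$ stay at $z_i+v_i$, move to $z_{i+1}$, and stay there.

At each of these times, $\gamma$ is a convex combination of $z_i+v_i$ and $z_{i+1}$, and one coefficient is at least $1/2$. A fixed query therefore lies in this part of the valley, or in the support of the next term (10), with probability at most
$$\bigl(2\sqrt{5\lambda}/\rho'\bigr)^d+(6\rho'/\rho)^d=O(\lambda^{-4/3})+O(\lambda^{-16/15}),$$
since $d\ge8$. There are at most $\lambda$ queries in $Z$, so a collision has probability at most $1/16$. For $i<b$, choose a collision-free pair with $v_i$ permitted by the induction hypothesis.

For $i=b$, add no further chamber, keep $\gamma=z_{b+1}$ until $t_0+\lambda$, and write $v=z_{b+1}-z$. The same collision bound holds. For at least $7/8$ of the vectors $v$, the conditional collision probability is below $1/2$. For each of them, some permitted $v_b$ avoids all collisions.

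Finally, $Q(\lambda)=bQ(\lambda')$ and $1\ge b\lambda'/\lambda\ge1-O(\lambda^{-1/30})$. The scales grow doubly exponentially up the recursion, so the product of these factors is at least $1/2$ for large $\lambda_0$. Thus $\lambda/(2\lambda_0^{6/5})\le Q(\lambda)\le\lambda$. ∎

**One stage.** The adversary adds (6) and fixes $\Gamma$ up to $t=\ell$. These changes lie in the comb and the preceding connector, which contain no earlier query.

It then applies Lemma 5.3 with $\lambda=t_0=\ell$, $t_*=0$ and $z=0$. Here $\rho\le\delta$, and $I=1$ for $\ell\le t\le2\ell$ and $\|y\|\le20\delta$. To check the last hypothesis, take a point outside $Z$. If $\|y\|\le20\delta$, then $q\ge9\rho^2>5\ell\ge h$ by (8). Otherwise $q>2H\ge h$.

After $Q(\ell)\le R$ queries, the adversary chooses a successor by Lemma 5.2. It remains to choose $v$. The connector contains no query, so only the valley between $t=2\ell$ and the connector matters. There $I=1$ and $h=O(R)$ by (9), and valley points are within $O(\sqrt R)$ of $\Gamma$.

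Cover the image under $\Pi$ of the untranslated curve by $O(\sqrt R)$ balls of radius $\sqrt R$. For uniform $v$, a fixed query lies in this part of the valley with probability
$$O\bigl(\sqrt R\,(\sqrt R/\ell^{4/5})^d\bigr)=O(R^{-19/10}).$$
Hence some $v$ permitted by Lemma 5.3 avoids all queries of the stage.

The adversary plays $\lfloor c_1H/R\rfloor$ stages and ends $\Gamma$ at the last root. It has then answered $\Omega(H)$ queries consistently with a single function $F$. None of them lies in the terminal cap, which is contained in the last connector.

### 5.4 Smoothness and stationarity

The *wall* of a chamber $K_i$ is the set where $0<\operatorname{dist}(x,K_i)^2<\Delta_i$. The wall of $K_0$ is defined with $H$ in place of $\Delta_i$. In an entrance zone, the walls from all levels of the recursion are disjoint.

On the wall of a set $K$ with apex time $t_K$, write $e=\operatorname{dist}(x,K)$. Then $t-t_K\ge-e$, and (8) and (10) give
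$$h\ge2(t-t_K)+5+e^2/2\ge1+e^2/4.\tag{11}$$
Off the walls, $h\ge5$.

**Lemma 5.4 (Smoothness).** *The gradient of $F$ is $O(1)$-Lipschitz, and $\|\nabla U\|=O(\sqrt h)$ in the valley.*

*Proof.* Hessian bounds are understood almost everywhere. The first and second derivatives of $J_i$ are $O(1/\delta)$ and $O(1/\delta^2)$. Those of $\varphi_i$ are $O(\sqrt m)$ and $O(m/\delta)$. By (4), the terms (6) have bounded Hessians. So do the terms (10), because the squared distance to a convex set has $2$-Lipschitz gradient. Since walls are disjoint, as are different combs, $\nabla^2U=O(1)$.

The function $\Psi$ is $C^1$, with bounded first derivatives and with second derivatives $O(1/h)$. It therefore suffices to show that, in the valley,
$$\nabla^2\xi,\ \nabla^2q=O(1),\qquad\|\nabla q\|^2+\|\nabla h\|^2=O(h).$$

In an entrance zone, a move at scale $\lambda$ has $\gamma'=O(1)$ and $\gamma''=O(\lambda^{-4/5})$, while $q\le5\lambda$. This gives the bounds for $q$. Also $\|\nabla h\|=O(1+e)$ on a wall and $\|\nabla h\|=O(1)$ elsewhere in the valley, so (11) applies.

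Outside entrance zones, the bounds for $\xi$ and $q$ follow from the scaled arcs and the crossing formulas. Where (9) holds, the inequality $\|\nabla\psi\|^2=O((1-\psi)/\delta^2)$ gives
$$\|\nabla h\|^2=O\bigl(m+R^2/\delta^2+(1-I)H\bigr)=O(h).$$
In the remaining parts, $\nabla h=\nabla\xi$. Since $\nabla\xi=O(1)$ throughout, the bound on $\nabla U=\nabla h-\nabla\xi$ follows too. ∎

The next lemma excludes spurious stationary points on all the slices that meet the comb.

**Lemma 5.5 (Slopes in the comb).** *Let $x$ be feasible and outside the entrance zone, with $I(x)>0$. Let $i$ be the largest index with $J_i(x)>0$. Then $x$ has one large coordinate in each block other than $i$, and at most one further nonzero coordinate.*

1. *If there is a further nonzero coordinate $j\ne j_i$, then $\partial_jU(x)\ge0$.*
2. *Otherwise $e_{j_i}$ is a feasible direction and $\partial_{j_i}U(x)\le-I(x)/2$.*

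*Proof.* The description of the support follows from $B_i(x)>0$ and $\|x\|_0\le s$. A weight $J_l$ that vanishes at $x$ has zero gradient there.

In case 1, $x_{j_i}=0$, so only $J_i$ contributes, and $J_i=B_i$ near $x$. The function $B_i$ does not depend on block $i$. If $j$ belongs to another block, the nearby site has zero $j$th coordinate, and radial monotonicity gives $\partial_jB_i\le0$. Also $\partial_j\varphi_i\ge0$, because $j\notin\{j_l:l\ge i\}$ and $\chi=1$. Since $\varphi_i<\Delta$, the claim follows.

In case 2, $x_{j_i}<r_i$, so the direction is feasible. For $i=1$, the weight $J_1$ is locally constant in this direction, and $\partial_{j_1}\varphi_1=-1+O(\delta/R)\le-1/2$ for small $c_0$.

For $i\ge2$, we have $\zeta_i=1$ near $x$. Along the direction $e_{j_i}$,
$$J_{i-1}=c\,\psi(x_{[i]}-a_i),\qquad J_i=c'\bigl(1-\psi(x_{[i]}-a_i)\bigr),$$
with constants $c\ge c'$, since initial parts of admissible prefixes are admissible. The direction points toward $a_i$, so $I$ is nondecreasing along it. The floors $\varphi_{i-1}$ and $\varphi_i$ agree because $x_{j_{i-1}}=0$, and both have derivative $-1$. Thus $\partial_{j_i}U\le-I$. ∎

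Let $a^0$ be the initial root. For a small constant $\eta=\eta(s)>0$, put
$$G(x)=F(x)+\eta\sum_{j=1}^nx_j.$$

**Lemma 5.6 (Location of acceptable outputs).** *Every $(\eta/2)$-BF point $x$ of $G$ on $[0,R]^n\cap C_s$ with $G(x)\le G(a^0)$ lies in the terminal cap.*

*Proof.* Since $F(a^0)=-H$ and $R=o(H)$, such a point satisfies
$$F(x)\le-0.9H,\qquad \partial_jF(x)<0\ \text{ if }x_j>0,\qquad\partial_VF(x)\ge-s\eta\|V\|\tag{12}$$
for every direction $V$ that is feasible in a slice containing $x$. In particular, the unused coordinates vanish. We also use the fact that $U(x)\le-0.8H$ implies $I(x)\ge1/3$. This follows from (6) and $\Delta\le2H$, since $I=1$ on the supports of the terms (10).

*Case 1: $x$ lies in an entrance zone.* Its support is $\{j_1,\dots,j_s\}$, and it is interior to that slice. All gradients in this case are restricted to the slice, so $\|\nabla F\|\le s\eta$. With $V=(1,\gamma'(t))$ in the coordinates $(t,y)$, equation (7) gives
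$$\nabla_yF=u^2\nabla_yU+4(1-u)(y-\gamma),\qquad\partial_VF=u^2\partial_VU-(1-u^2).\tag{13}$$

The two terms of $\nabla_yF$ cannot cancel. The second vanishes outside the valley. In the valley, the first vanishes off the walls, and the valley meets a wall in only two ways.

- It meets the wall of $K_0$, or the wall in front of a cylinder $Z_i$. There $\gamma$ is on the axis, and $\nabla_yU$ is a nonnegative multiple of $y-\gamma$.
- It meets the wall beyond $Z_i$. There it stays within $\rho'+\sqrt{5\lambda}<5\rho'$ of the axis, so $\nabla_yU=0$.

Both terms therefore have norm at most $s\eta$.

If $u\le1/2$, then $u=q/h=O(\eta^2/h)$. Lemma 5.4 and (13) give $\partial_VF\le-1/2$, a contradiction.

If $u>1/2$, then $q\ge h/2$, and both $1-u$ and $\|\nabla_yU\|$ are $O(\eta)$. By (7), $U\le-0.8H$, so $I\ge1/3$. We claim that
$$\partial_tU\ge I-3\|\nabla_yU\|.\tag{14}$$
Off the walls, $\partial_tU=I$. The wall of $K$ adds to $\nabla U$ a nonnegative multiple of the outer normal $(n_t,n_y)=x-P_K(x)$. If $P_K(x)$ is not the apex, then $n_t\ge-\|n_y\|$, because the conical part has slope one. If it is the apex, then $\gamma$ is on the axis, and (11) gives $n_t^2\le4h\le8q=8\|n_y\|^2$. The cutoffs in $B_1$ are constant near all chambers. On the wall of $K_0$, they contribute no $t$-component and a nonnegative radial component. This proves (14).

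Now (13) gives $\partial_VF\ge1/3-O(\eta)$, again a contradiction.

*Case 2: $x$ lies outside the entrance zones and the valley.* Here $F=U$, $\nabla F=\nabla U$ and $I\ge1/3$. Each alternative of Lemma 5.5 contradicts (12).

*Case 3: $x$ lies in the valley, outside the entrance zones and the caps.* Suppose first that $x$ is not in the flat. By sparsity, it is near a crossing of some leg $i$. Besides its $s-1$ large coordinates, it has a positive coordinate $j\notin\{j_i,j'_i\}$. Then $\partial_j\xi=0$ and $\partial_jq\ge0$. Also $\partial_jU\ge0$, by Lemma 5.5 or because $U=0$ nearby. Thus $\partial_jF\ge0$, contrary to (12).

So $x$ is in the flat. Let $V$ be the forward unit tangent of $\Gamma$ at parameter $\xi(x)$. Forward and backward motion are both feasible. At a crossing, they are the directions $e_{j'_i}$ and $e_{j_i}$, and the following formulas hold for both one-sided derivatives. We have
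$$\partial_Vq=0,\qquad\tfrac34\le\partial_V\xi\le\tfrac32,\qquad\partial_VU\ge I/2.$$
The second relation follows from the curvature bound. The third follows from (9): on the flat, overlapping floors agree and increase forward at rate at least $1/2$, while $I$ does not increase.

In directions of the flat normal to $\Gamma$, the derivative of $U$ is $O(1)$, because $I$ varies only along the straight part of leg $k+1$. Both signs of the normal direction through $x$ are feasible. Hence (7) and (12) give
$$(1-u)\sqrt{uh}=O(1),\qquad\text{where } h\gtrsim R.$$
If $u\le1/2$, then $u=O(1/h)$, and the forward derivative of $F$ is at most $-1/2$. Otherwise $(1-u)^2h=O(1)$. Then $U\le-0.8H$, so $I\ge1/3$, and the backward derivative is at most $-1/6+o(1)$. Both contradict (12).

*Case 4: $x$ lies in the initial cap.* Here $U=0$, $\xi\le0$ and $h\le H$, so $(1-u)^2\ge0.9$. The forward derivative is $-(1-u^2)+4(1-u)\xi\le-1/2$, contrary to (12). ∎

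*Proof of Theorem 5.1.* Let $L_0=L_0(s)$ be the Lipschitz bound from Lemma 5.4. Put
$$R=\frac{\eta}{2L_0\epsilon},\qquad f(x)=\frac{G(Rx)}{L_0R^2},\qquad w^0=\frac{a^0}{R}.$$
Then $g$ is $1$-Lipschitz, and $\epsilon$-BF points of $f$ correspond to $(\eta/2)$-BF points of $G$.

Treat the output of the algorithm as one more query, and add dummy queries if needed to complete the stages. The adversary keeps $\Omega(H)$ queries out of the terminal cap. By Lemma 5.6, none of them is an acceptable output. Finally,
$$H\asymp(mR)^\theta\asymp\min\{(nR)^\theta,R^2\}\asymp W(n,\epsilon).\qquad∎$$

**Corollary 5.7 (Exact order of the complexity).** *Fix $s\ge9$. Consider all problems (CCOP) with $1$-Lipschitz gradient and $\mathcal K\subset[-1,1]^n$. Uniformly in $n\ge2s$ and small $\epsilon$, the deterministic query complexity of finding an $\epsilon$-BF point in $\mathcal K$ is*
$$\Theta_s\Bigl(\min\bigl\{\epsilon^{-2},\,(n/\epsilon)^{2(s-1)/(s+1)}\bigr\}\Bigr).$$
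*If $n^\theta\ge\log\epsilon^{-1}$, producing the reference certificate with fixed parameters $\overline\alpha,\beta,\sigma$ has the same complexity.*

*Proof.* Combine Theorems 4.3 and 5.1. By Proposition 2.3, a certified reference point is an $\epsilon$-BF point in $\mathcal K$. ∎

## 6 Conclusion

Searching the $(s-1)$-sparse vectors and then trapping on a few slices lowers the accuracy exponent of the safeguarded method from $2$ to $2(s-1)/(s+1)$. The hypotheses and the certificate are unchanged, and the dependence on $n$ is subquadratic. For $s\ge9$, the bound for approximate basic feasibility in the initial level set is optimal up to constants, jointly in $n$ and $\epsilon$.

The results concern exact oracles and fixed sparsity, and we make no claim about practical running time. Search moves decrease $f$ but need not satisfy the displacement test of [1]. The optimal order for $2\le s\le8$, the randomized complexity, and the need for the logarithmic term in Theorem 4.3 are not determined here.
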